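# A Short Proof of Double-Robustness and Asymptotic Linearity in Semi-Supervised Estimation of Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** We revisit the semi-supervised estimator of the average treatment effect (ATE) proposed by Cheng, Ananthakrishnan and Cai. It imputes a rarely labeled outcome from surrogates and weights the imputations by a kernel-smoothed double-index propensity score. Their main theorem states that the estimator is doubly-robust at the root-$n$ rate and asymptotically linear, whether or not the imputation model is correct. We prove this with one concentration bound and one linearization lemma. The argument needs no V-statistics and no derivatives of the kernel estimator, and it covers a wider range of bandwidths. Local efficiency follows in a few lines. We also make the regularity conditions explicit, and show by example that control of boundary bias, which is implicit in the original argument, cannot be omitted.

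**Key words:** causal inference; double-robustness; kernel smoothing; semiparametric efficiency; semi-supervised learning; surrogate outcomes.

## 1. Introduction

In studies based on electronic health records, a treatment $T$, baseline covariates $X$ and post-treatment surrogates $W$ may be available for $N$ patients, while the outcome $Y$ is ascertained for only $n\ll N$ of them. Cheng, Ananthakrishnan and Cai (2021), hereafter CAC, estimate the ATE in this setting by imputation followed by inverse probability weighting (IPW). The weights come from the double-index propensity score (PS) of Cheng et al. (2020). They also enter the imputation model as a covariate, in the manner of Bang and Robins (2005).

The main result of CAC consists of their Theorems 1 and 2, on double-robustness and asymptotic linearity. Their proof splits the error of each treatment mean into six terms. These are controlled by uniform rates for the kernel estimator and its gradients (Hansen, 2008), together with V-statistic calculations from Cheng et al. (2020).

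We know of no other proof for this estimator. Kallus and Mao (2020) and Chakrabortty, Dai and Tchetgen Tchetgen (2022) study different, cross-fitted estimators under rate assumptions on the nuisance functions. The latter authors and Zhang and Bradic (2019) observe that a PS fitted on the large sample can be accurate to $o_p(n^{-1/2})$, and CAC use this fact for one of their six terms. Our other ingredients are also classical. Bounding a smoother uniformly over its index parameter is standard for single-index models (Ichimura, 1993; see also Mammen, Rothe and Schienle, 2012). The linearization is of the two-step type described by Newey and McFadden (1994). Integrating the reciprocal of a density, in place of bounding it, is a device from distribution-free regression (Györfi et al., 2002).

In this paper, we remove the smoothing error once, uniformly in the index parameter, before any expansion is made. What remains is a finite-dimensional problem, in which the same lemma linearizes both the imputation equation and the IPW average. Sections 2.1–2.3 give the estimator and the conditions, and Sections 2.4–2.5 give the results. Section 3 compares the two arguments. All proofs are in the Web Appendices, and none uses a result of CAC or Cheng et al. (2020).

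## 2. Method

### 2.1 Notations and Semi-Supervised Framework

Let $(Y_i,T_i,V_i)$, $i=1,\dots,N$, be independent and identically distributed (iid), with $T\in\{0,1\}$, $V=(W,X)$ and $X\in\mathbb R^p$. The outcome is recorded only for $i\le n$. Write $\mathbb P_m$ for the average over the first $m$ observations. For $k=0,1$, let $I_k=I(T=k)$, $\pi_k(x)=P(T=k\mid X=x)$ and $\mu_k(x)=E(Y\mid X=x,T=k)$. We assume throughout that, for some $\epsilon>0$,

$$
Y=Y^{(T)},\qquad (Y^{(1)},Y^{(0)})\perp\!\!\!\perp T\mid X,\qquad \epsilon\le\pi_1(X)\le1-\epsilon. \tag{1}
$$

The ATE is then $\Delta=E\{\mu_1(X)-\mu_0(X)\}$.

### 2.2 Robust Imputations and the Double-Index PS

The working models for the PS and the baseline outcome are

$$
\pi_1(x)=g_\pi(\alpha_0+\alpha_1^\top x),\qquad \mu_k(x)=g_\mu(\beta_0+\beta_1^\top x+\beta_2k). \tag{2}
$$

Collect the slopes in the $p\times2$ matrix $\theta=(\alpha_1,\beta_1)$, with estimate $\hat\theta$ and limit $\bar\theta$. Let $\pi_k(x;\theta)=P(T=k\mid\theta^\top X=\theta^\top x)$. For a bivariate kernel $K$ and bandwidth $h$, put

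$$
\hat f_k(x;\theta)=\frac1{Nh^2}\sum_{j=1}^N I(T_j=k)K\Big\{\frac{\theta^\top(X_j-x)}h\Big\},\qquad \hat f=\hat f_0+\hat f_1,\qquad \hat\pi_k=\hat f_k/\hat f.
$$

The estimated weight is $\hat w=1/\hat\pi_T(X;\hat\theta)$, and its target is $\bar w=1/\pi_T(X;\bar\theta)$.

Given basis functions $\mathbf h$ and a link $g$, define the regressors, imputation and score at a generic weight $w$ by

$$
Z(w)=\{1,\mathbf h(V)^\top,T,(2T-1)w\}^\top,\quad \xi(w,\gamma)=g\{\gamma^\top Z(w)\},\quad \psi(w,\gamma)=Z(w)\{Y-\xi(w,\gamma)\}.
$$

The last regressor is the *utility covariate*, and $\gamma_3$ denotes its coefficient. With $\gamma_\circ$ equal to $\gamma$ with its intercept set to zero, $\hat\gamma$ solves

$$
\mathbb P_n\psi(\hat w,\hat\gamma)=\lambda_n\hat\gamma_\circ,\qquad \lambda_n=o(n^{-1/2}). \tag{3}
$$

The estimator of CAC is

$$
\hat\Delta=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_k=\frac{\mathbb P_N\{I_k\hat w\,\xi(\hat w,\hat\gamma)\}}{\mathbb P_N(I_k\hat w)}. \tag{4}
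$$

Let $\bar\gamma$ solve $E\psi(\bar w,\gamma)=0$. Write $Z=Z(\bar w)$, $Y^\dagger=\xi(\bar w,\bar\gamma)$, $\dot g=g'(\bar\gamma^\top Z)$ and $\bar\mu_k=E(I_k\bar wY^\dagger)$.

### 2.3 Regularity Conditions

Fix a constant $L>1/\epsilon$ and a closed ball $\Theta$ centered at $\bar\theta$. Let $\mathcal X$ be the support of $X$. Let $\ell_k(s;\theta)$ be the joint density of $(\theta^\top X,T)$ at $(s,k)$, and put $f(x)=\sum_k\ell_k(\bar\theta^\top x;\bar\theta)$.

**(C1)** The set $\mathcal X$ is compact. The kernel is Lipschitz, has compact support, integrates to one, and has vanishing moments of degrees $1,\dots,q-1$, where $q\ge2$. As $n\to\infty$,

$$
n^{1/2}h^q\to0,\qquad \frac{n\log N}{Nh^2}\to0. \tag{5}
$$

**(C2)** We have $\hat\alpha_1-\bar\alpha_1=O_p(N^{-1/2})$ and $\hat\beta_1-\bar\beta_1=\mathbb P_n\varphi_{\beta_1}+o_p(n^{-1/2})$, where $\varphi_{\beta_1}$ has mean zero and finite variance. If a model in (2) is correct, the corresponding limit is its true slope.

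**(C3)** One of the following holds.

- **(a) Smooth density.** Each $\ell_k$ is continuously differentiable on $\mathbb R^2\times\Theta$, and $\ell_k(\cdot;\bar\theta)$ is $q$ times continuously differentiable. Either $f$ is bounded away from zero on $\mathcal X$, or $\hat w$ is truncated to $[0,L]$ in (3) and (4).
- **(b) Density with an edge.** Each $\ell_k$ is bounded on $\mathbb R^2\times\Theta$. The function $\pi_k(x;\theta)$ and its $\theta$-gradient are continuous on $\mathcal X\times\Theta$. Uniformly on this set, $E\hat f$ is bounded away from zero, and the bias $E\hat f_k/E\hat f-\pi_k(x;\theta)$ is $O(h^q)$, or more generally $o(n^{-1/2}+\|\theta-\bar\theta\|)$. The weights are not truncated.

**(C4)** The link $g$ is continuously differentiable. With probability tending to one, $\hat\gamma$ solves (3) in a compact convex parameter space $\Gamma$. The root $\bar\gamma$ is unique in $\Gamma$ and interior to it, and $J=E(\dot gZZ^\top)$ is nonsingular. Both $Y$ and $\psi(\bar w,\bar\gamma)$ have finite second moments. On $[0,L]\times\Gamma$, the functions $\xi$, $\psi$ and their first derivatives are bounded by an integrable random variable $H\ge1$. Under (C3a), we also require $E\{H/f(X)\}<\infty$.

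The last requirement adds nothing if $f$ is bounded below. It also holds whenever $E(H\mid X)$ is bounded, because $E\{1/f(X)\}$ is at most the area of $\bar\theta^\top\mathcal X$.

CAC take $h\asymp N^{-\kappa}$ and $n=O(N^{1-\tau})$, with $1/(q+1)<\tau<1$ and $(1-\tau)/(2q)<\kappa<\min(\tau/2,1/4)$. These choices satisfy (5) even without the restriction $\kappa<1/4$. Conditions (C2) and (C4) spell out what CAC assume about the parametric fits.

For the smoother, CAC refer to a list of conditions in Web Appendix A of Cheng et al. (2020). Condition (C3) makes two points about that list explicit.

First, the list concerns only $\theta=\bar\theta$. Lemma 1 of CAC also differentiates $\pi_k(x;\theta)$ in $\theta$ and expands the smoother around $\bar\theta$ with a remainder that does not depend on $h$. We therefore state differentiability in $\theta$ as a condition.

Second, the list asks that the density of $\bar\theta^\top X$ be $q$ times differentiable and bounded away from zero on its compact support. If differentiability is meant only on the support, the theorem is false, as Web Appendix D shows. If it is meant on the whole plane, which gives the $O(h^q)$ bias that CAC use, we have the first option in (C3a). Our proof covers this customary idealization, but no density satisfies it literally. For that reason we include two options that can hold exactly:

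- Condition (C3b) keeps the estimator unchanged and requires the deterministic properties of the smoother on which CAC rely. Web Appendix D gives an example.
- The second option in (C3a) drops the lower bound on the density. Its smoothness requirements hold, for instance, if $\bar\theta$ has rank two and $X$ has a compactly supported $C^q$ density in each treatment group.

### 2.4 Consistency and Asymptotic Linearity of $\hat\Delta$

Web Appendix B proves that, under (C1)–(C4),

$$
\hat\Delta-\Delta=O_p(n^{-1/2})
$$

as soon as one of the two models in (2) is correct. It also proves, without assuming that any working model is correct, that

$$
n^{1/2}(\hat\mu_k-\bar\mu_k)=n^{-1/2}\sum_{i=1}^n\big\{(v_{\beta_1,k}+u_{pa,\pi,k})^\top\varphi_{\beta_1,i}+u_{\gamma,k}^\top\varphi_{\gamma,i}\big\}+o_p(1), \tag{6}
$$

where $\varphi_\gamma$ is the influence function of $\hat\gamma$. With $\dot w$ the gradient of $1/\pi_T(X;\theta)$ in $\beta_1$ at $\bar\theta$, the coefficients are

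$$
v_{\beta_1,k}=E\{I_k(Y^\dagger-\bar\mu_k)\dot w\},\quad u_{pa,\pi,k}=(2k-1)\bar\gamma_3E(I_k\bar w\dot g\dot w),\quad u_{\gamma,k}=E(I_k\bar w\dot gZ). \tag{7}
$$

The first two vanish under a correct PS model. The second also vanishes if the imputation model is correct without the utility covariate. These are all the conclusions of Theorems 1 and 2 of CAC.

### 2.5 Efficiency Considerations

Let $U_\pi=(2T-1)/\pi_T(X)$. Under a correct PS model, the influence function of $\hat\Delta$ reduces to $U_\pi(Y-Y^\dagger)$. If the imputation model is correct as well, this is the efficient influence function in the ideal semi-supervised model, in which the law of $(V,T)$ is known. Web Appendix C gives the short derivations.

## 3. Discussion

Condition (5) makes both the bias and the stochastic error of the smoother $o_p(n^{-1/2})$, so there is no need to find their leading terms. This removes the V-statistic projection. Because the stochastic bound is uniform in $\theta$, we differentiate only population quantities. This removes the rates for gradients of the kernel estimator, and with them the restriction $\kappa<1/4$. Finally, we treat the weight as a single argument, so the chain rule accounts for both of its roles in (4).

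The same lemma accounts for the estimated weight inside (3), whereas Lemma 5 of CAC treats the PS there as known. This contributes the term $B\varphi_{\beta_1}$ in Lemma 3 below.

The argument depends on $N\gg n$. It does not apply to the fully labeled problem of Cheng et al. (2020), where smoothing contributes to the influence function.

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* **61**, 962–973.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chakrabortty, A., Dai, G. and Tchetgen Tchetgen, E. (2022). A general framework for treatment effect estimation in semi-supervised and high dimensional settings. arXiv:2201.00468.

Cheng, D., Ananthakrishnan, A. N. and Cai, T. (2021). Robust and efficient semi-supervised estimation of average treatment effects with application to electronic health records data. *Biometrics* **77**, 413–423. arXiv:1804.00195.

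Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N. and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* **76**, 767–777. arXiv:1702.01349.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315–331.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24**, 726–748.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* **58**, 71–120.

Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

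Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics* **40**, 1132–1170.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* **4**, 2111–2245.

Zhang, Y. and Bradic, J. (2019). High-dimensional semi-supervised learning: in search for optimal inference of the mean. arXiv:1902.00772.

## Supporting Information

Web Appendices A and B contain the whole proof of the main theorem. Web Appendix C treats efficiency, and Web Appendix D gives the boundary example. Conditions (C1)–(C4) are in force in Web Appendices A–C, and $c,C$ denote positive constants that may change between lines. Note that (5) implies $h\to0$ and $n/N\to0$.

We quote two textbook results.

- *Bernstein's inequality* (Boucheron, Lugosi and Massart, 2013, Chapter 2). The average of $N$ iid centered variables, bounded by $M$ and with variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-Nt^2/(2v+2Mt/3)\}$.
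- *The uniform law of large numbers* (Newey and McFadden, 1994, Lemma 2.4). Suppose a function of an iid observation is continuous in a parameter ranging over a compact set and has an integrable envelope. Then its mean is continuous, and its sample average converges to the mean uniformly in probability.

## Web Appendix A: Supporting Lemmas

Every weight is a ratio $(a_0+a_1)/a_T$, so we work with pairs $a=(a_0,a_1)$. Define

$$
\begin{aligned}
\hat a_k(x)&=\hat f_k(x;\hat\theta), & a_k(x;\theta)&=\ell_k(\theta^\top x;\theta) &&\text{under (C3a)},\\
\hat a_k(x)&=\hat\pi_k(x;\hat\theta), & a_k(x;\theta)&=\pi_k(x;\theta) &&\text{under (C3b)}.
\end{aligned}
$$

Let $\bar a(x)=a(x;\bar\theta)$, and let $\dot a(x)$ be the Jacobian of $a(x;\theta)$ in $\beta_1$ at $\bar\theta$. Both are bounded on $\mathcal X$. When the argument $x$ is omitted, it is $X$.

**Lemma 1.** $\displaystyle\sup_{x\in\mathcal X}\|\hat a(x)-\bar a(x)-\dot a(x)(\hat\beta_1-\bar\beta_1)\|=o_p(n^{-1/2})$.

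*Proof.* Under (C3a), $\ell_k(\cdot;\theta)$ vanishes outside a fixed disc, so $\ell_k$ and its assumed derivatives are bounded and uniformly continuous. In both cases, then, $\ell_k$ is bounded. Hence $\hat f_k(x;\theta)$ is an average of iid terms whose size and variance are at most $Ch^{-2}$.

Let $r=\{\log N/(Nh^2)\}^{1/2}$. For fixed $A$ and large $n$, Bernstein's inequality gives $P(|\hat f_k-E\hat f_k|>Ar)\le2N^{-cA^2}$ at each $(x,\theta)$. The set $\mathcal X\times\Theta$ has an $N^{-2}$-net of $O(N^{6p})$ points. The terms are Lipschitz in $(x,\theta)$ with constant $Ch^{-3}\le CN^{3/2}$, so moving to the nearest net point costs $O(N^{-1/2})=O(r)$. A union bound with $A$ large gives

$$
\sup_{\mathcal X\times\Theta}|\hat f_k-E\hat f_k|=O_p(r)=o_p(n^{-1/2}). \tag{A.1}
$$

Under (C3a), a change of variables gives

$$
E\hat f_k(x;\theta)=\int K(u)\,\ell_k(\theta^\top x+hu;\theta)\,du.
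$$

At $\bar\theta$ this is $\bar a_k(x)+O(h^q)$ uniformly in $x$, by Taylor's theorem and the moment conditions on $K$. By uniform continuity, its $\theta$-gradient tends to $\nabla_\theta a_k(x;\bar\theta)$ uniformly in $x$ as $(h,\theta)\to(0,\bar\theta)$. Since $\hat\theta-\bar\theta=O_p(n^{-1/2})$, the mean value theorem, (5) and (A.1) give, uniformly in $x$,

$$
\hat a_k(x)=\bar a_k(x)+\langle\nabla_\theta a_k(x;\bar\theta),\hat\theta-\bar\theta\rangle+o_p(n^{-1/2}).
$$

Under (C3b), (A.1) gives $\hat a_k(x)=a_k(x;\hat\theta)+o_p(n^{-1/2})$ uniformly, and the mean value theorem yields the same display. Finally, $\hat\alpha_1-\bar\alpha_1=o_p(n^{-1/2})$, so only the $\beta_1$ part remains. ∎

**Lemma 2.** *Let $F(w,\gamma)$ be a function of one observation that is continuously differentiable on $[0,L]\times\Gamma$, with gradient bounded by $CH$. For $m=n$ or $m=N$,*

$$
\sup_{\gamma\in\Gamma}\big|\mathbb P_m\{F(\hat w,\gamma)-F(\bar w,\gamma)\}\big|=o_p(1). \tag{A.2}
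$$

*If also $\hat\gamma\to\bar\gamma$ in probability then, with the partial derivatives $F_w,F_\gamma$ taken at $(\bar w,\bar\gamma)$,*

$$
\begin{aligned}
\mathbb P_mF(\hat w,\hat\gamma)={}&\mathbb P_mF(\bar w,\bar\gamma)+E(F_w\dot w)^\top(\hat\beta_1-\bar\beta_1)+E(F_\gamma)^\top(\hat\gamma-\bar\gamma)\\
&+o_p(n^{-1/2}+\|\hat\gamma-\bar\gamma\|).
\end{aligned}\tag{A.3}
$$

*Proof.* Let $\sigma=\bar a_0+\bar a_1$, which is $f(X)$ under (C3a) and $1$ under (C3b). Then $E(H/\sigma)<\infty$. Almost surely, $0<\sigma\le C$ and $\bar w=\sigma/\bar a_T\in[1,1/\epsilon]$.

Let $\omega(a)$ be $(a_0+a_1)/a_T$ truncated to $[0,L]$, with $\omega(a)=L$ if $a_T=0$. For every $a\in\mathbb R^2$,

$$
|\omega(a)-\bar w|\le C\|a-\bar a\|/\sigma. \tag{A.4}
$$

If $\|a-\bar a\|>\bar a_T/2$, this holds because the left side is at most $L$. Otherwise $a_T\ge\epsilon\sigma/2$, and it follows from

$$
\frac{a_0+a_1}{a_T}-\bar w=\frac{(a_0+a_1-\sigma)-\bar w(a_T-\bar a_T)}{a_T},
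$$

since truncation can only move the ratio closer to $\bar w$.

In those cases of (C3) in which the weights are not truncated, $\sigma$ is bounded away from zero. Lemma 1 and (A.4) then place all the $\omega(\hat a_i)$ inside $(0,L)$ with probability tending to one. In every case we may therefore take $\hat w=\omega(\hat a)$. The left side of (A.2) is now at most $C\max_i\|\hat a_i-\bar a_i\|\,\mathbb P_m(H/\sigma)=o_p(1)$.

For (A.3), put $G(a,\gamma)=F\{\omega(a),\gamma\}$, which is almost surely differentiable at $\bar z=(\bar a,\bar\gamma)$. For $z\in\mathbb R^2\times\Gamma$, define

$$
\rho(t)=\sup_{0<\|z-\bar z\|<t}\frac{|G(z)-G(\bar z)-\nabla G(\bar z)^\top(z-\bar z)|}{\|z-\bar z\|}.
$$

By (A.4), both $\|\nabla G(\bar z)\|$ and $\rho(t)$ are at most $CH/\sigma$. Since $\rho(t)\to0$ almost surely as $t\to0$, dominated convergence gives $E\rho(t)\to0$.

Let $d=\max_i\|\hat a_i-\bar a_i\|+\|\hat\gamma-\bar\gamma\|$, which is $o_p(1)$. Let $R$ be the $\mathbb P_m$-average of the Taylor remainder of $G$ at $(\hat a,\hat\gamma)$. On $\{d<t\}$ we have $|R|\le d\,\mathbb P_m\rho(t)$. For any $\delta>0$, Markov's inequality therefore gives

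$$
P(|R|>\delta d)\le P(d\ge t)+E\rho(t)/\delta.
$$

Letting $n\to\infty$ and then $t\to0$ shows that $R=o_p(d)=o_p(n^{-1/2}+\|\hat\gamma-\bar\gamma\|)$.

It remains to average the linear term. By the chain rule, $\dot w=\dot a^\top\nabla\omega(\bar a)$. Lemma 1 shows that this average is

$$
\mathbb P_m(F_w\dot w)^\top(\hat\beta_1-\bar\beta_1)+\mathbb P_m(F_\gamma)^\top(\hat\gamma-\bar\gamma)+o_p(n^{-1/2})\,\mathbb P_m(H/\sigma).
$$

The law of large numbers completes the proof. ∎

**Lemma 3.** *We have $\hat\gamma-\bar\gamma=\mathbb P_n\varphi_\gamma+o_p(n^{-1/2})$, where*

$$
\varphi_\gamma=J^{-1}\{Z(Y-Y^\dagger)+B\varphi_{\beta_1}\},\qquad B=E(\psi_w\dot w^\top).
$$

*Proof.* We apply Lemma 2 to each coordinate of $\psi$, with $m=n$. By (3), (A.2) and the uniform law of large numbers, the continuous function $\gamma\mapsto E\psi(\bar w,\gamma)$ is $o_p(1)$ at $\hat\gamma$. Its only zero in the compact set $\Gamma$ is $\bar\gamma$, so $\hat\gamma\to\bar\gamma$ in probability. Now (3) and (A.3) give

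$$
J(\hat\gamma-\bar\gamma)=\mathbb P_n\{Z(Y-Y^\dagger)\}+B(\hat\beta_1-\bar\beta_1)+o_p(n^{-1/2}+\|\hat\gamma-\bar\gamma\|).
$$

The first two terms on the right are $O_p(n^{-1/2})$, and $J$ is nonsingular. Hence $\hat\gamma-\bar\gamma=O_p(n^{-1/2})$ and the remainder is $o_p(n^{-1/2})$. Substituting (C2) gives the result. ∎

## Web Appendix B: Consistency and Asymptotic Linearity of $\hat\Delta$

**Theorem 1.** *Assume (1) and (C1)–(C4). If at least one of the models in (2) is correct, then $\hat\Delta-\Delta=O_p(n^{-1/2})$.*

*Proof.* Let $F(w,\gamma)=I_kw\{\xi(w,\gamma)-\bar\mu_k\}$, so that

$$
\hat\mu_k-\bar\mu_k=\mathbb P_NF(\hat w,\hat\gamma)\big/\mathbb P_N(I_k\hat w).
$$

By (A.2), the denominator tends in probability to $E(I_k\bar w)=1$. The variable $F(\bar w,\bar\gamma)$ has mean zero and finite variance, so its $\mathbb P_N$-average is $O_p(N^{-1/2})=o_p(n^{-1/2})$. The partial derivatives are

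$$
F_w=I_k(Y^\dagger-\bar\mu_k)+(2k-1)\bar\gamma_3I_k\bar w\dot g,\qquad F_\gamma=I_k\bar w\dot gZ.
$$

Lemmas 2 and 3 therefore give, with the coefficients (7) and regardless of which working models are correct,

$$
\hat\mu_k-\bar\mu_k=(v_{\beta_1,k}+u_{pa,\pi,k})^\top(\hat\beta_1-\bar\beta_1)+u_{\gamma,k}^\top(\hat\gamma-\bar\gamma)+o_p(n^{-1/2}). \tag{B.1}
$$

This is $O_p(n^{-1/2})$, so it remains to show that $\bar\mu_1-\bar\mu_0=\Delta$. Here we follow the reasoning of CAC and Cheng et al. (2020). The last coordinate of $E\psi(\bar w,\bar\gamma)=0$ gives

$$
\bar\mu_1-\bar\mu_0=E\{(2T-1)\bar wY\}=E\{I_1\bar w\mu_1(X)\}-E\{I_0\bar w\mu_0(X)\}.
$$

If the PS model is correct, then $\pi_k(X;\bar\theta)=\pi_k(X)$, so $E(I_k\bar w\mid X)=1$. If the outcome model is correct, then $\mu_k(X)$ is a function of $\bar\theta^\top X$, and $E(I_k\bar w\mid\bar\theta^\top X)=1$. In either case $E\{I_k\bar w\mu_k(X)\}=E\mu_k(X)$. ∎

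**Theorem 2.** *Under (1) and (C1)–(C4), expansion (6) holds for $k=0,1$ with the coefficients (7). If the PS model is correct, then $v_{\beta_1,k}=u_{pa,\pi,k}=0$. If the imputation model is correct without the utility covariate, then $u_{pa,\pi,k}=0$.*

*Proof.* Substituting (C2) and Lemma 3 in (B.1) gives (6).

If the PS model is correct, $\pi_k(X)$ is a function of $\bar\alpha_1^\top X$. For each $\beta_1$ we then have $\pi_k\{X;(\bar\alpha_1,\beta_1)\}=\pi_k(X)$ almost surely. Letting $\beta_1$ range over a countable dense set shows that $\dot w=0$ almost surely, so both coefficients vanish.

If the imputation model is correct without the utility covariate, its true coefficient vector, completed by $\gamma_3=0$, solves $E\psi(\bar w,\gamma)=0$. Uniqueness gives $\bar\gamma_3=0$, and hence $u_{pa,\pi,k}=0$. ∎

## Web Appendix C: Semiparametric Efficiency

The following results are also due to CAC. Efficiency is understood with respect to regular submodels along which expectations may be differentiated under the integral sign.

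**Theorem 3.** *Suppose the law of $(V,T)$ is known and that of $Y$ given $(V,T)$ is unrestricted. The efficient influence function for $E\{\mu_1(X)-\mu_0(X)\}$ is $\varphi_{\rm eff}=U_\pi\{Y-E(Y\mid V,T)\}$. Its variance does not exceed the nonparametric efficiency bound.*

*Proof.* Every score $s$ satisfies $E(s\mid V,T)=0$. Every bounded $s$ with this property is the score of the submodel that multiplies the density by $1+ts$. The tangent space is therefore $\{s\in L_2:E(s\mid V,T)=0\}$, and it contains $\varphi_{\rm eff}$. The target equals $E(U_\pi Y)$ with $U_\pi$ known, so its derivative along $s$ is $E(U_\pi Ys)=E(\varphi_{\rm eff}s)$. This proves the first claim.

The nonparametric bound is the variance of $\mu_1(X)-\mu_0(X)+U_\pi\{Y-\mu_T(X)\}$ (Hahn, 1998). This variable is $\varphi_{\rm eff}$ plus a function of $(V,T)$, and the two parts are uncorrelated. ∎

**Corollary 1.** *If the PS model is correct, then*

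$$
n^{1/2}(\hat\Delta-\Delta)=n^{-1/2}\sum_{i=1}^nU_{\pi,i}(Y_i-Y_i^\dagger)+o_p(1).
$$

*If the imputation model is also correct, then $\hat\Delta$ attains the bound in Theorem 3.*

*Proof.* Since $\dot w=0$, we have $B=0$. Let $e$ be the last coordinate vector, so that $e^\top Z=U_\pi$. Then $u_{\gamma,1}-u_{\gamma,0}=E(\dot gZU_\pi)=Je$. As $J$ is symmetric, the influence function given by (6) is $e^\top Z(Y-Y^\dagger)=U_\pi(Y-Y^\dagger)$. Under a correct imputation model, uniqueness of $\bar\gamma$ gives $Y^\dagger=E(Y\mid V,T)$. ∎

## Web Appendix D: Sensitivity to Boundary Bias

A kernel ratio generally has bias of order $h$ at an edge (Fan and Gijbels, 1996). We show that this bias can survive in $\hat\Delta$, so that smoothness on the support alone cannot replace (C3).

Let $X$ be uniform on $[-1,1]^2$, let $\pi_1(x)=(2+x_1)/5$, and let

$$
Y^{(1)}=Y^{(0)}=W=X_2+3X_1^2-1,
$$

so that $\Delta=0$. Take $g_\pi(u)=(2+u)/5$, identity links for the outcome and imputation models, $\mathbf h(V)=V$ and $\lambda_n=0$. The PS model is correct. Since $3X_1^2-1$ is orthogonal to $(1,X,T)$, least squares gives $\bar\beta_1=(0,1)^\top$, and $\bar\theta$ is the identity matrix. On the square, the density of $\bar\theta^\top X$ is constant, and the PS and the conditional means of $X$ and $Y$ are polynomials.

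Use the fourth-order kernel $K(u)=K_0(u_1)K_0(u_2)$, where

$$
K_0(t)=\tfrac{105}{64}(1-t^2)^2(1-3t^2)I(|t|\le1).
$$

**Proposition 1.** *In this example, suppose (C2) and (5) hold with $q=4$, and $n^{1/2}h^2\to\infty$. Then $n^{1/2}|\hat\Delta-\Delta|\to\infty$ in probability. This applies to $n=\lfloor N^{1/2}\rfloor$ and $h=N^{-1/10}$, which lie in the range allowed by CAC.*

*Proof.* For $\theta$ near the identity,

$$
E\hat f_k(x;\theta)=\frac14\int K(\theta^\top u)\,\pi_k(x+hu)\,I(x+hu\in\mathcal X)\,du. \tag{D.1}
$$

This is Lipschitz in $\theta$, uniformly in $(x,h)$.

For $0\le t\le1$, put $D(t)=\int_{-t}^1(u+t)K_0(u)\,du$. Direct integration gives $D(0)=35/512$, $D(1)=1$ and $\int_0^1D=1/2$. Also $D'(t)=\int_{-t}^1K_0\ge1/2$, because $K_0$ changes sign only once on $(0,1)$. In particular, $E\hat f(x;\bar\theta)\ge1/16$ for $h<1$. Let $\eta(t)=D(t)/D'(t)-t$ on $[0,1]$, and $\eta(t)=0$ for $t>1$.

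The bound (A.1) needs only (C1) and a bounded density. Together with (D.1), it gives, uniformly in $x$,

$$
\hat\pi_1(x;\hat\theta)=\pi_1(x)+b(x)+O_p(n^{-1/2}),\qquad b(x)=\frac h5\Big\{\eta\Big(\frac{1+x_1}h\Big)-\eta\Big(\frac{1-x_1}h\Big)\Big\}.
$$

The regressors include $W=Y$ and have full rank with probability tending to one, in which case the imputations equal $Y$. Since $EY=0$,

$$
\hat\Delta=-E\Big(\frac{Yb}{\pi_1}+\frac{Yb}{\pi_0}\Big)+O_p(h^3+n^{-1/2})=-\frac5{12}h^2\int_0^1\eta(t)\,dt+o_p(h^2).
$$

Finally, $D>0$ and $1/D'\ge2-D'$, so

$$
\int_0^1\eta\ \ge\ 2\int_0^1D-\frac{D(1)^2-D(0)^2}2-\frac12=\frac{D(0)^2}2>0. \qquad ∎
$$

The same design also gives an example of (C3b). Take $\pi_1(x)=g_\pi(x_1)$ for a $C^4$ link that is constant near $\pm1$, and let $Y$ be $X_2$ plus independent noise, so that $\bar\theta$ is again the identity. By (D.1), the bias is $O(h^4+h\|\theta-\bar\theta\|)$ uniformly. Condition (C3b) then holds for every bandwidth satisfying (5).
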